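# How Many Batches Does Nested Grey-Box Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Jiang, Svetozarevic and Jones optimize a nested grey-box function by querying its black boxes separately and updating their model at every step. Their rates depend on the number $n+m$ of decision and intermediate variables. We determine how far this dimension and the number of updates can be reduced together. For every acyclic graph of Hölder black boxes and Lipschitz white boxes, and every fixed number of batches, we find the minimax convergence rate and regret up to logarithmic factors. The exponents come from iterating a weighted disjoint-paths problem. In the fully nested model with Matérn kernels of smoothness $\nu>1$, one batch pays for exactly $n+m-1$ dimensions, and the optimal $n$-dimensional rate takes $\log_\nu m+O(1)$ batches. With one white box added, the logarithmic lower bound holds even if the objective itself can also be evaluated. For merely Lipschitz black boxes, exactly $m$ batches are needed.

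## 1 Introduction

A nested grey-box function maps $n$ decision variables to an objective through $m$ intermediate functions, some known and some unknown. Xu et al. [1] assume that each unknown function can be evaluated separately, with noise, at an input of the learner's choice. For Matérn kernels with $\nu>d/2$, where $d=n+m$, their algorithm converges at rate $\tilde O(T^{-(2\nu-d)/(4\nu+2d)})$. This guarantee has two costs.

- Every intermediate variable counts as a dimension, although it is determined by the decision variables.
- The $T$ steps are sequential, although separate evaluations could run in parallel.

The two costs are linked. A black box matters only at the inputs it really receives, and earlier experiments are needed to find those inputs. We therefore study algorithms that use $k$ batches of parallel evaluations. Our contributions are as follows.

- **Matching bounds on every graph.** For Hölder black boxes and $T$ queries per black box and batch, the minimax error is $\tilde\Theta(T^{-e_k})$, where $e_k$ is given by an explicit recursion (Thms. 7.2 and 7.5). The same recursion governs cumulative regret and infeasibility detection.
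- **A trade-off in the fully nested model of [1].** The rate is $\tilde\Theta(T^{-\nu/D_k})$, where $D_1=2\nu+n+m-1$ and, up to universal constants,
$$D_k\asymp 2\nu+n+\frac{m}{(1+\nu^{1/2}+\dots+\nu^{(k-1)/2})^2}.$$
- **Lower bounds under the assumptions of [1].** For Matérn kernels, the exponent $\nu/D_k$ is exact for $k\le2$. For larger $k$ we determine its denominator to within $n$. The optimal rate takes $\log_\nu m+O(1)$ batches (Cor. 9.5), which is exponentially fewer than the $m$ consecutive evaluations in one run of the network.

## 2 Related work

Bayesian optimization of function networks is studied in [2], with partial evaluations in [3], and with regret upper bounds in [1, 4]. The closest lower bounds are due to Li and Scarlett [5], who observe complete runs without noise. Their lower bounds involve the input dimension, and their cumulative regret upper bounds involve the widest layer. That a narrow layer limits the relevant dimension of later layers is also noted in regression [6]. These works do not bound the number of batches from below.

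For a single black box, one batch already attains the optimal convergence rate. This holds up to logarithms for Matérn kernels [7, 8] and up to constants for Hölder classes [9]. Batches do matter for cumulative regret [10, 11, 12], because poor actions must be discarded. The obstruction studied here remains when exploration is free.

Several of our ideas have precedents. Adaptive information is known to help in solving systems of differential equations [13], and multi-stage sampling near a lower-dimensional set is used in active learning [14]. Our lower bounds combine the bump functions of [7], round-by-round hiding as in pointer chasing [15], and generic linear maps as in network coding [16].

**Table 1.** Comparison with earlier results.

| Work | Feedback | Batches | Dimension in upper bound | Lower bound |
|---|---|---|---|---|
| [7, 8, 9] | one noisy black box | 1 | $n$ | matching |
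| [5] | exact complete runs | $T$ | widest layer | dimension $n$ |
| [1] | noisy separate evaluations | $T$ | $n+m$ | none |
| This paper | noisy separate evaluations | any fixed $k$ | given by (2) | matching for Hölder classes; Thm. 9.4 for Matérn |

## 3 Grey-box modelling

### 3.1 Algebraic representation

The vertices are $n$ *inputs* and $m$ *nodes*. Each vertex $u$ carries a real variable $z_u$, and the input variables form the vector $x$. Node $v$ has a nonempty set $\mathrm{pa}(v)$ of $d_v$ earlier vertices as parents, and
$$z_v=\phi_v(s_v),\qquad s_v=(z_u)_{u\in\mathrm{pa}(v)}.$$
The objective $f(x)$ is the value of the last node. Each node is a known *white box* or an unknown *black box*. There is at least one black box, and every node has a directed path to the last node.

### 3.2 Graph representation

Edges lead from parents to children, and paths may have length zero. For vertex sets $S$ and $P$, let $\kappa(S,P)$ be the largest number of vertex-disjoint paths from $S$ to $P$. By Menger's theorem, it is also the least size of a vertex set meeting all paths from $S$ to $P$.

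A set $I$ is *linked to* $P$ if $\kappa(I,P)=|I|$. The linked sets are the independent sets of a matroid [17]. For $a_u\in[0,\infty]$, the greedy algorithm therefore gives
$$W_P(t;a):=\max_{I\text{ linked to }P}\ \sum_{u\in I}(t-a_u)_+=\int_0^t\kappa(\{u:a_u\le\tau\},P)\,d\tau. \tag{1}$$

**Definition 3.1 (Batch exponents).** Let black box $v$ have smoothness $\nu_v\ge1$, and fix $0<\beta_1\le\dots\le\beta_k$. For every $j$, put $a_u^j=0$ for inputs and $a_u^j=\infty$ for white boxes. For a black box $v$, put $a_v^0=0$, and let $a_v^j$ be the unique solution $a>0$ of
$$2a+W_{\mathrm{pa}(v)}(a/\nu_v;\,a^{j-1})=\beta_j. \tag{2}$$
Finally, let $e_j$ be the minimum of $a_v^j$ over the black boxes.

Equation (2) describes how $T^{\beta_j}$ queries achieve accuracy $T^{-a}$: there are $T^W$ cells to examine, and each takes $T^{2a}$ queries. Multiplying all $\beta_j$ by a constant multiplies all $a_v^j$ by that constant. Since $W$ is nonincreasing in the vector $a$, induction shows that $a_v^j$ is nondecreasing in $j$.

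### 3.3 Some examples

Take all $\beta_j=1$ and all $\nu_v=\nu$.

1. *One black box.* Here $e_k=\nu/(2\nu+n)$ for every $k\ge1$.
2. *The fully nested model.* Every node $i=1,\dots,m$ is a black box and, as in [1], reads all of $s_i=(x,z_1,\dots,z_{i-1})$. Every set of earlier vertices is linked to $\mathrm{pa}(i)$. Writing $a_i^j=\nu/D_i^j$ turns (2) into
$$D_i^j=2\nu+n+\sum_{l<i}\Big(1-\frac{\nu D_i^j}{D_l^{j-1}}\Big)_+,\qquad D_l^0=\infty. \tag{3}$$
Thus $e_k=\nu/D_k$ with $D_k:=D_m^k$. For $n=2$, $m=20$ and $\nu=3/2$, the effective dimensions $D_k-2\nu$ for $k=1,2,3,4$ are $21$, $5.22$, $2.07$ and $2$, to two decimals.

## 4 Problem formulation

The goal is to minimize $f$ over $\mathcal X=[-1,1]^n$. Fix $B,\sigma>0$ and $L\ge1$.

**Assumption 4.1.** The white boxes are $L$-Lipschitz in the $\ell_1$ norm.

**Assumption 4.2.** Each black box lies in a known class $\mathcal F_v$ of functions on $\mathbb R^{d_v}$, of one of two kinds.

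- **(H)** The Hölder ball with $\nu_v\ge1$. Derivatives up to order $q=\lceil\nu_v\rceil-1$ are bounded by $B$, and those of order $q$ are $(\nu_v-q)$-Hölder with constant $B$.
- **(M)** The ball of radius $B$ in the reproducing kernel Hilbert space of a Matérn kernel with $\nu_v>1$.

**Assumption 4.3.** In batch $j=1,\dots,k$, the algorithm submits $N_j$ queries to each black box. They may depend on earlier batches and on a random seed. A query $s$ to $v$ returns $\phi_v(s)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

These separate evaluations are the data from which the algorithm of [1] learns. Sec. 9.4 also allows evaluations of $f$. We do not consider observing the intermediate variables of complete runs.

After the last batch, the algorithm returns $\hat x\in\mathcal X$. The minimax error is
$$\mathcal E=\sup_{\text{white boxes}}\ \inf_{\text{algorithms}}\ \sup_{\text{black boxes}}\ \mathbb E\big[f(\hat x)-\min_{\mathcal X}f\big].$$
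Throughout, $T$ is sufficiently large. Constants $c,C>0$ may depend on the graph, $k$, the $\beta_j$ and the parameters of the assumptions, but not on $T$.

## 5 Learning of the black-box functions

The Matérn space is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm [18], and it embeds in the Hölder–Zygmund space of order $\nu$ [19]. In both cases of Assumption 4.2, the members of $\mathcal F_v$ are therefore uniformly bounded and uniformly Lipschitz. On a cube of side $r\le1$, each is within $Cr^{\nu_v}$ of a polynomial of degree at most $\lfloor\nu_v\rfloor$.

Let $\mathrm{grid}(Q)$ be the regular tensor grid in a cube $Q$ with $\lfloor\nu_v\rfloor+1$ points per side.

**Lemma 5.1.** If $\phi,\phi'\in\mathcal F_v$ and $Q$ has side $r\le1$, then
$$\sup_Q|\phi-\phi'|\le C\Big(r^{\nu_v}+\max_{\mathrm{grid}(Q)}|\phi-\phi'|\Big).$$

*Proof.* Approximate $\phi-\phi'$ by a polynomial as above. By Lagrange interpolation, the supremum of that polynomial on $Q$ is at most $C$ times its maximum on the grid. ∎

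For the lower bounds, fix in each dimension a smooth function $0\le\chi\le1$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Scaling gives two facts for $0<r\le1$.

- **(B1)** The function $r^\nu\chi((\cdot-s_0)/r)$ has Matérn norm and Hölder norm at most $C$.
- **(B2)** A sum of such functions, with centres on a grid of spacing $r$ and coefficients in $[-1,1]$, has Hölder norm at most $C$. Indeed, the supports have bounded overlap, so derivatives of order $q$ are $O(r^{\nu-q})$.

## 6 Algorithm

We adapt the plausible sets of [1]. Given estimates $\hat\phi_v^j\in\mathcal F_v$, let $\mathcal Z_j$ consist of all assignments $z$ with $x\in\mathcal X$ such that
$$z_v=\phi_v(s_v)\ \text{ for white }v,\qquad |z_v-\hat\phi_v^j(s_v)|\le C_jT^{-a_v^j}\ \text{ for black }v.$$
The constants $C_j$ are chosen in the proof of Thm. 7.2.

**Algorithm 1 (Batched grey-box optimization).**

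1. Set $\hat\phi_v^0=0$ for every black box.
2. For $j=1,\dots,k$, and for all black boxes $v$ in parallel:
   - Partition $\mathbb R^{d_v}$ into cubes of side $T^{-a_v^j/\nu_v}$. Keep the cubes that contain $s_v$ for some $z\in\mathcal Z_{j-1}$.
   - Divide the $N_j$ queries evenly among the grid points of these cubes.
   - Choose $\hat\phi_v^j\in\mathcal F_v$ to minimize the largest deviation from the sample means.
3. Let $\hat f$ be the network with black boxes $\hat\phi_v^k$. Return a minimizer of $\hat f$.

As in [1], we count evaluations and take the auxiliary optimization problems as solvable.

## 7 Analysis

### 7.1 Upper bound

**Lemma 7.1 (Size of the plausible set).** Let $a_u\in[0,\infty]$, with $a_u=0$ for inputs. Consider all assignments with $x\in\mathcal X$ and
$$z_u=\psi_u(s_u)+\zeta_u,\qquad|\zeta_u|\le CT^{-a_u}$$
at every node, where the $\psi_u$ are fixed $C$-Lipschitz functions. For every vertex set $P$ and $t\ge0$, the possible values of $z_P$ can be covered by $O(T^{W_P(t;a)})$ cubes of side $T^{-t}$.

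*Proof.* Write $N(P,t)$ for the covering number. We use induction on the number of distinct values $a_u<t$, for all $P$ at once. If there are none, then $t=0$ and the set has bounded diameter.

Otherwise, let $t'$ be the largest such value and put $S=\{u:a_u\le t'\}$. Let $K$ be a smallest vertex set meeting all paths from $S$ to $P$. Setting $\zeta_u=0$ outside $S$ changes every variable by $O(T^{-t})$. After this change, $z_P$ is a fixed Lipschitz function of $z_K$, because tracing parents back from $P$ and stopping at $K$ meets no vertex of $S\setminus K$. Hence
$$N(P,t)\le CN(K,t)\le CT^{|K|(t-t')}N(K,t')\le CT^{|K|(t-t')+W_K(t';a)}.$$
By (1), it remains to show that $\kappa(S',K)\le\kappa(S',P)$ for every $S'\subseteq S$.

Take $|K|$ disjoint paths from $S$ to $P$. Each meets $K$ exactly once, and we keep their tails from $K$ onward. Now take disjoint paths from $S'$ to $K$, stopped on first reaching $K$. These meet no tail outside $K$, since that would give a path from $S$ to $P$ avoiding $K$. Appending the tails gives equally many disjoint paths from $S'$ to $P$. ∎

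**Theorem 7.2.** Assume (H) or (M), and let $N_j\ge T^{\beta_j}\log T$ for all $j$. With probability at least $1-T^{-\beta_k}$, Algorithm 1 satisfies $\sup_{\mathcal X}|\hat f-f|\le CT^{-e_k}$. Consequently, $\mathcal E\le CT^{-e_k}$.

*Proof.* We show that $\mathcal Z_j$ contains the true assignment for every $x$. For $j=0$, this holds when $C_0$ bounds the black boxes.

Suppose it holds for $j-1$. By Lem. 7.1 and (2), batch $j$ uses at most $CT^{\beta_j-2a_v^j}$ grid points for $v$. Each is queried at least $cT^{2a_v^j}\log T$ times. By a union bound, with probability at least $1-T^{-\beta_k}/k$, all sample means are within $CT^{-a_v^j}$ of the truth.

The fitted function is at least as close to these means as $\phi_v$ is. Lem. 5.1 then gives $|\hat\phi_v^j-\phi_v|\le C_jT^{-a_v^j}$ on the kept cubes, with $C_j$ determined by $C_{j-1}$. These cubes contain all true inputs of $v$, which completes the induction.

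Propagating the final errors through the Lipschitz network bounds $|\hat f-f|$. The bound on $\mathcal E$ follows because $f$ has bounded oscillation and $e_k\le\beta_k$. ∎

### 7.2 Lower bound

In this subsection we assume (H) and $N_j\le T^{\beta_j}$. Fix a black box $v$ with $a_v^k=e_k$, and let $U$ be the set of nodes that are strict ancestors of $v$. We will hide a small bump in $\phi_v$ and make its ancestors random at $k$ levels of scale. The first lemma lets this randomness travel along every linked set.

For $w\in U\cup\{v\}$ and $I$ linked to $\mathrm{pa}(w)$, define $F_{I,w}:[-1,1]^I\to\mathbb R^{d_w}$ as follows. Overwrite the variables in $I$, hold the other inputs fixed, evaluate the other nodes, and return $s_w$.

**Lemma 7.3.** There are linear functions $\ell_u$, $u\in U$, with arbitrarily small coefficients, and constants $c,\eta>0$ with the following property. Suppose each $\phi_u-\ell_u$ is bounded by $\eta$ and is $\eta$-Lipschitz on $[-1,1]^{d_u}$. Then the variables of $U$ stay in $[-1,1]$, and all the maps above satisfy
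$$\|F_{I,w}(z)-F_{I,w}(z')\|\ge c\|z-z'\|.$$

*Proof.* First let $\phi_u=\ell_u$, and regard the coefficients as edge weights. For given $I$ and $w$, put weight $1$ on disjoint paths linking $I$ to $\mathrm{pa}(w)$ and weight $0$ elsewhere. Then $F_{I,w}$ is injective. So some maximal minor of its matrix is a nonzero polynomial in the weights.

Choose weights at which these finitely many polynomials are all nonzero, with total absolute weight at most $1/2$ into each node. For $\eta\le1/2$, the variables stay in $[-1,1]$. By induction along the graph, the perturbations change $F_{I,w}$ by a $C\eta$-Lipschitz map. A small $\eta$ gives the claim. ∎

**The prior.** We will choose constants $\eta_0,\dots,\eta_k>0$ in this order, with $\eta_j\le\eta_{j-1}/2$. Until they are chosen, $C$ does not depend on them. For each black box $u\in U\cup\{v\}$, put
$$r_u^j=T^{-a_u^j/\nu_u},\qquad\varepsilon_u^j=\eta_jT^{-a_u^j}.$$
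Partition $\mathbb R^{d_u}$ into cubes of side $r_u^j$. Each cube $Q$ meeting $[-1,1]^{d_u}$, with centre $s_Q$, defines a *level-$j$ bump*
$$b(s)=\varepsilon_u^j\,\chi\big((s-s_Q)/r_u^j\big),$$
which equals $\varepsilon_u^j$ on $Q$. The functions are chosen as follows.

- A white box $u\in U$ is $\ell_u$.
- A black box $u\in U$ is $\chi\ell_u+\sum_b\omega_bb$. The sum runs over its bumps of levels $0,\dots,k-1$, and all $\omega_b$ are independent and uniform on $[-1,1]$.
- We set $\phi_v=0$, and accordingly $\omega_b=0$ for its bumps.
- Along one path from $v$ to the last node, each later node multiplies its predecessor by a small positive constant, with the cutoff $\chi$ if it is black. All remaining nodes are zero.

By (B2), these functions are admissible and Lem. 7.3 applies, provided the linear coefficients and then $\eta_0$ are small enough. For any choice of $\phi_v$ bounded by $1$, we have $f=\theta z_v$ with a constant $\theta>0$.

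Run any algorithm on this prior. Let $\mathcal D_j$ consist of its seed and its first $j$ batches of data. Draw $x^\circ$ uniformly from $\mathcal X$, independently of everything else. Let $b_u^j$ be the level-$j$ bump of $u$ whose cube contains $s_u(x^\circ)$.

For a level-$j$ bump $b$ of $u$, define
$$\Lambda_b=\sigma^{-2}\sum b(s)^2,\qquad A_b=\sigma^{-2}\sum b(s)\big(y-\phi_u(s)+\omega_bb(s)\big).$$
Both sums run over the query–answer pairs $(s,y)$ of $u$ in the first $j$ batches. Put $\lambda=1/(50km)$, and call $b$ *hidden* if $\Lambda_b\le\lambda$ and $|A_b|\le1$.

Whether $b$ is hidden is determined by $\mathcal D_j$ and the coefficients of $\phi_u$ other than $\omega_b$. Given these, a random coefficient $\omega_b$ has density proportional to $\exp(\omega A_b-\omega^2\Lambda_b/2)$ on $[-1,1]$. If $b$ is hidden, this density is at most $5$.

For $j<k$, let $G_j$ be the event that $b_u^j$ is hidden for every black $u\in U$. Let $G_k$ be the event that $b_v^k$ is hidden.

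**Lemma 7.4.** The constants $\eta_j$ can be chosen so that $\mathbb P(G_k)\ge9/10$ for every algorithm.

*Proof.* The event $G_0$ always holds. Fix $j\ge1$ and a black box $w$ that appears in $G_j$.

*Step 1: the true input of $w$ is spread out.* We claim that every cube $Q$ of side $r_w^j$ satisfies
$$\mathbb P\big(s_w(x^\circ)\in Q,\ G_{j-1}\mid\mathcal D_{j-1}\big)\le C\eta_{j-1}^{-m}\,T^{2a_w^j-\beta_j}. \tag{4}$$
Put $t=a_w^j/\nu_w$. Let $I$ attain the maximum defining $W_{\mathrm{pa}(w)}(t;a^{j-1})$, with $a_u^{j-1}<t$ for all $u\in I$. Then $I$ contains only inputs and black boxes.

The prior and the likelihood both factor over nodes. Given $\mathcal D_{j-1}$, the functions $\phi_u$ and the coordinates of $x^\circ$ are therefore independent. Condition also on those indexed outside $I$, and reveal the values $z_u(x^\circ)$, $u\in I$, in topological order.

An input has density $1/2$. For a black box $u\in I$, the point $s_u$ is determined by the values already revealed, and it is independent of $\phi_u$. With $b=b_u^{j-1}$, the value $z_u$ is $\varepsilon_u^{j-1}\omega_b$ plus a function of the other coefficients of $\phi_u$. Its law, restricted to the event that $b$ is hidden, thus has density at most $5/\varepsilon_u^{j-1}$.

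Multiplying these bounds, the law of $z_I$ restricted to $G_{j-1}$ has density at most $C\eta_{j-1}^{-m}\prod_{u\in I}T^{a_u^{j-1}}$. By Lem. 7.3, the set $F_{I,w}^{-1}(Q)$ has volume at most $CT^{-t|I|}$. The product of these quantities is $C\eta_{j-1}^{-m}T^{-W_{\mathrm{pa}(w)}(t;a^{j-1})}$, and (2) gives (4).

*Step 2: few cubes receive many queries.* The values $\Lambda_b$ for level-$j$ bumps of $w$ depend only on query locations, so they are determined by $\mathcal D_{j-1}$. Bounded overlap gives
$$\sum_b\Lambda_b\le C\eta_j^2\,T^{\beta_j-2a_w^j}.$$
Sum (4) over the cubes with $\Lambda_b>\lambda$. This yields
$$\mathbb P\big(\Lambda_{b_w^j}>\lambda,\ G_{j-1}\big)\le C\lambda^{-1}\eta_j^2\eta_{j-1}^{-m},$$
which is at most $\lambda$ when $\eta_j$ is small enough.

*Step 3: the noise is small.* Condition on $x^\circ$ and all coefficients, so that $b=b_w^j$ is fixed. Then
$$A_b=\omega_b\Lambda_b+\sigma^{-2}\sum b(s)\xi,$$
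where $\xi$ is the noise in the answer to $s$. Stop the last sum just before the running value of $\Lambda_b$ exceeds $\lambda$. The stopped noise term is a martingale with variance at most $\lambda$. Chebyshev's inequality gives $\mathbb P(\Lambda_b\le\lambda,\ |A_b|>1)\le4\lambda$.

Summing over $w$, we obtain $\mathbb P(G_j^c)\le\mathbb P(G_{j-1}^c)+5m\lambda$. Hence $\mathbb P(G_k^c)\le1/10$. ∎

**Theorem 7.5.** Assume (H), and let $N_j\le T^{\beta_j}$ for all $j$. Then $\mathcal E\ge cT^{-e_k}$. The white boxes can be taken linear and independent of $T$.

*Proof.* Put $b=b_v^k$. If $b(s_v(\hat x))\ne0$, then $\|s_v(x^\circ)-s_v(\hat x)\|_\infty\le3r_v^k$. Some single input is linked to $\mathrm{pa}(v)$, and $x^\circ$ is independent of the functions and of $\hat x$. By Lem. 7.3, this event has probability at most $Cr_v^k=o(1)$. Thus
$$G=G_k\cap\{b(s_v(\hat x))=0\}$$
has probability at least $1/2$.

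Let $\mathbb P'$ be the law obtained by replacing $\phi_v=0$ with $\phi_v=-b$, which is admissible by (B1). On $G_k$,
$$\frac{d\mathbb P'}{d\mathbb P}=\exp(-A_b-\Lambda_b/2)\ge e^{-2}. \tag{5}$$
So $\mathbb P'(G)\ge e^{-2}/2$. On $G$, the modified objective has $f(\hat x)=0$ and $f(x^\circ)=-\theta\eta_kT^{-e_k}$. ∎

If all $N_j=T$, we take all $\beta_j=1$ and apply Thm. 7.2 with $T/\log T$ in place of $T$. Under (H), this gives
$$cT^{-e_k}\le\mathcal E\le C(\log T/T)^{e_k}. \tag{6}$$

### 7.3 Cumulative regret

At each of $T$ steps, let the algorithm play $x^t$ and submit one query to each black box, as in [1]. The answers are delivered only at $k$ update times, which the algorithm chooses in advance. Put $R_T=\sum_t(f(x^t)-\min f)$.

Define $\hat\beta_1=1$ and $\hat\beta_{j+1}=1+e_j(\hat\beta_1,\dots,\hat\beta_j)$. This sequence is nondecreasing by induction. Let $\rho=1/\hat\beta_{k+1}$.

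**Theorem 7.6.** Under (H), the minimax expected regret lies between $cT^\rho$ and $CT^\rho\log T$.

*Proof.* Put $\beta_j=\rho\hat\beta_j$. Then $\beta_{k+1}=1$ and $\beta_{j+1}-e_j=\rho$ for $0\le j\le k$, where $e_0=0$.

For the upper bound, run Algorithm 1 with batch lengths $\lceil T^{\beta_j}\log T\rceil$, stopping at the horizon. Always play a minimizer of the current estimate. By Thm. 7.2, each of the $k+1$ periods costs $O(T^\rho\log T)$.

For the lower bound, let $T_1\le\dots\le T_k$ be the update times and put $T_{k+1}=T$. Take the least $j\ge0$ with $T_{j+1}\ge T^{\beta_{j+1}}$. A uniformly chosen point among the first $T_{j+1}$ plays is the output of a $j$-batch algorithm within the budgets of Thm. 7.5. On some instance, its expected error is at least $cT^{-e_j}$. For $j=0$, this follows by applying that theorem, with one batch and a fixed large $T$, to an algorithm that ignores its data. Multiplying by $T_{j+1}$ completes the proof. ∎

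For one black box, $\rho=(1-\alpha)/(1-\alpha^{k+1})$ with $\alpha=\nu/(2\nu+n)$. This agrees with the Matérn exponent in [11].

## 8 Extension to the Constrained Case

Add finitely many constraints $g_l(x)\le h_l$, where each $g_l$ is a grey-box function and each $h_l$ is known. Let $e$ be the smallest exponent $e_k$ among their graphs and that of $f$. With the budgets of Thm. 7.2, all these functions are estimated uniformly within $\varepsilon=CT^{-e}$, with probability tending to one.

Minimize $\hat f$ subject to $\hat g_l\le h_l+\varepsilon$. If the original problem is feasible, its optimum is feasible for this surrogate. The returned point then has suboptimality and violations at most $2\varepsilon$.

### 8.1 Infeasibility Detection

Declare infeasibility when the surrogate is infeasible. On the event above, this declaration is always correct, and it is made whenever $\min_x\max_l(g_l(x)-h_l)>2\varepsilon$. The exponent of this margin cannot be improved.

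**Theorem 8.1.** In the setting of Thm. 7.5, consider one constraint $g\le h$. For suitable white boxes and $h$, the following holds. Any test that declares infeasibility with probability at least $1/2$ whenever $\min g\ge h+cT^{-e_k}$ also declares it with probability at least $1/20$ on some feasible instance.

*Proof.* Use the prior of Sec. 7.2 for $g$, with $h=-\theta\eta_kT^{-e_k}/2$. Under $\mathbb P$ the problem is infeasible with the stated margin, and under $\mathbb P'$ it is feasible. By Lem. 7.4 and (5), the declaration has $\mathbb P'$-probability at least $e^{-2}(1/2-1/10)>1/20$. ∎

## 9 Discussion on Special Cases

From now on, all black boxes have smoothness $\nu$, all $N_j=T$, and all $\beta_j=1$.

### 9.1 Networks with bounded fan-in

Let $\kappa_v$ be the largest number of disjoint paths from the inputs to $\mathrm{pa}(v)$. Let $\bar\kappa$ and $\bar d$ be the maxima of $\kappa_v$ and $d_v$ over black boxes, and put $e_\infty=\nu/(2\nu+\bar\kappa)$.

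**Proposition 9.1.** We have $\min\{e_\infty,\nu e_{j-1}\}\le e_j\le e_\infty$. In particular, whatever the depth, $e_k=e_\infty$ once
$$\nu^{k-1}\ge\frac{2\nu+\bar d}{2\nu+\bar\kappa}.$$

*Proof.* The bounds $\kappa_vt\le W_{\mathrm{pa}(v)}(t;a^{j-1})\le d_vt$ give $e_j\le e_\infty$ and $e_1\ge\nu/(2\nu+\bar d)$. If $a_v^j<\nu e_{j-1}$, then only inputs contribute to $W$ in (2). In that case $a_v^j=\nu/(2\nu+\kappa_v)\ge e_\infty$. ∎

### 9.2 The fully nested model

Put $D_\infty=2\nu+n$ and $S_k=\sum_{j=0}^{k-1}\nu^{j/2}$. We will use the inequality
$$\Big(1-\nu\frac{p+h}{q+h}\Big)_+\le\Big(1-\nu\frac pq\Big)_+\qquad(p,q>0,\ h\ge0). \tag{7}$$
For $p\ge q$ the left side is zero, and for $p<q$ adding $h$ increases the ratio.

**Proposition 9.2.** The solution of (3) satisfies
$$\frac{i}{2S_j^2}\le D_i^j\le D_\infty+\frac{4i}{S_j^2}.$$
The lower bound remains true if $n$ is replaced in (3) by nonnegative numbers $n_j$. If $\nu=1$, then $D_k=D_\infty$ exactly when $k\ge m$.

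*Proof.* Both bounds hold for $j=1$, since $D_i^1=2\nu+n+i-1$. The right side of (3) is nonincreasing in $D_i^j$, so it suffices to test each proposed bound in the equation.

For $j\ge2$, put
$$q=\nu S_{j-1}^2/S_j^2=(1-1/S_j)^2,\qquad J=\int_0^1(1-q/y)_+\,dy.$$
Then $1/S_j\le1-q\le2/S_j$ and $(1-q)^2/2\le J\le(1-q)^2$.

At the proposed lower bound, the induction hypothesis makes the right side of (3) at least
$$1+\sum_{l<i}(1-qi/l)_+\ge iJ\ge\frac{i}{2S_j^2}.$$
This uses only $n\ge0$. At the proposed upper bound, the induction hypothesis and (7) make it at most
$$D_\infty+\sum_{l<i}(1-qi/l)_+\le D_\infty+iJ\le D_\infty+\frac{4i}{S_j^2}.$$

Finally, let $\nu=1$. Then $D_i^j>D_\infty$ if and only if $D_l^{j-1}>D_\infty$ for some $l<i$. By induction, this happens exactly when $i>j$. ∎

### 9.3 Matérn kernels

The prior of Sec. 7.2 has too many bumps to lie in a Matérn ball. For the fully nested model, we instead use at most one bump per node and level. The amplitudes at one level determine the centres at the next.

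Fix $p\le m$ and one of two variants.

- **Random centre.** The point $x^\circ$ is uniform on $[-\frac12,\frac12]^n$. Set $n_1=n_2=n$ and $n_j=0$ for $j\ge3$.
- **Fixed centre.** Set $x^\circ=0$ and all $n_j=0$.

Let $\tilde D_i^j$ solve (3) with $n_j$ in place of $n$. Put $t_i^j=1/\tilde D_{\min(i,p)}^j$. Then $t_i^0=0$ and
$$(2\nu+n_j)t_i^j+\sum_{l<\min(i,p)}(t_i^j-\nu t_l^{j-1})_+=1. \tag{8}$$
This equation shows that $t_i^j$ is nonincreasing in $i$ and, by induction, nondecreasing in $j$.

Put $r_i^j=T^{-t_i^j}$ and $\varepsilon_i^j=\eta_j(r_i^j)^\nu$, where $\eta_0\le1/2$ and $\eta_j\le\eta_{j-1}/2$. Write $t_*,r_*,\varepsilon_*$ for the values at $(i,j)=(p,k)$.

Call a pair $(i,j)$ with $0\le j\le k$ *active* if either $i<p$ and $t_i^j\le t_*$, or $i\ge p$ and $j=k$. Let the $\omega_i^j$ be independent and uniform on $[-1,1]$ for active pairs, and zero otherwise. Define
$$\zeta_i^j=\sum_{h\le j}\varepsilon_i^h\omega_i^h,\qquad\bar s_i^0=0,\qquad\bar s_i^j=(x^\circ,\zeta_1^{j-1},\dots,\zeta_{i-1}^{j-1})\quad(j\ge1),$$
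$$\phi_i^{[j]}(s)=\sum_{h\le j}\varepsilon_i^h\omega_i^h\,\chi\big((s-\bar s_i^h)/r_i^h\big).$$
The black boxes are $\phi_i=\phi_i^{[k]}$.

Let $\mathbb P$ be the joint law of these random choices and the algorithm's seed and data. Let $\mathbb Q$ be the corresponding law when batch $j$ is instead answered using the functions $\phi_i^{[j-1]}$.

**Lemma 9.3.** The constants $\eta_j$ can be chosen so that:

1. Every $\phi_i$ satisfies (M).
2. If $x\in\mathcal X$ and $\|x-x^\circ\|_\infty\le r_*$, then $z_i(x)=\zeta_i^k$ for all $i$.
3. For every algorithm, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le1/100$.

*Proof.* Part 1 follows from (B1) when $\eta_0$ is small. By the monotonicity of $t_i^j$,
$$\sum_{h\ge j}\varepsilon_l^h\le2\varepsilon_l^j\le r_i^j\qquad(l\le i). \tag{9}$$
Every active bump has width $r_i^j\ge r_*$. Induction on $i$, using (9), shows that its factor $\chi$ equals $1$ at $s_i(x)$. This proves part 2.

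For part 3, consider a query to node $i$ in batch $j$. By (9), the difference $\phi_i-\phi_i^{[j-1]}$ is bounded by $2\varepsilon_i^j$. It vanishes outside the $\ell_\infty$ ball of radius $3r_i^j$ about $\bar s_i^j$.

The difference is identically zero unless $t_i^j\le t_*$. In that case, every pair $(l,j-1)$ contributing to (8) is active. Under $\mathbb Q$, the query depends only on functions of levels at most $j-2$. Given those functions, it is independent of the coefficients $\omega_l^{j-1}$, and also of $x^\circ$ if $j\le2$. The probability that it falls in the ball is therefore at most
$$C(r_i^j)^{n_j}\prod_{\substack{l<\min(i,p)\\ \nu t_l^{j-1}<t_i^j}}\frac{r_i^j}{\varepsilon_l^{j-1}}\le C\eta_{j-1}^{-m}\,T^{2\nu t_i^j-1},$$
where we used (8), and $C$ does not depend on the $\eta_j$.

By the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb P)$ is the $\mathbb Q$-expected sum of the squared differences at all queries, divided by $2\sigma^2$. This is at most $C\sum_{j=1}^k\eta_j^2\eta_{j-1}^{-m}$. Choosing $\eta_1,\dots,\eta_k$ successively small proves part 3. ∎

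**Theorem 9.4.** In the fully nested model under (M),
$$cT^{-\nu/\underline D_k}\le\mathcal E\le C(\log T/T)^{\nu/D_k}.$$
Here $\underline D_k=D_k$ for $k\le2$, and otherwise
$$\underline D_k=\max\Big\{D_\infty,\ D_k-n,\ \frac{m}{2S_k^2}\Big\}.$$
If $\nu\ge2$, then $\underline D_k\ge D_{k+1}$.

*Proof.* The upper bound follows from Thm. 7.2.

For the lower bound, use the random centre and $p=m$. Then $f=\varepsilon_*\omega_m^kg$, where $g$ does not depend on $\omega_m^k$. The function $g$ takes values in $[0,1]$, equals $1$ at $x^\circ$, and vanishes somewhere in $\mathcal X$. The error is $\varepsilon_*\omega_m^kg(\hat x)$ if $\omega_m^k>0$, and $\varepsilon_*|\omega_m^k|(1-g(\hat x))$ otherwise.

Under $\mathbb Q$, the coefficient $\omega_m^k$ is independent of $(g,\hat x)$. So the error is at least $\varepsilon_*/4$ with probability at least $1/4$. By Pinsker's inequality, this probability is at least $1/4-1/10$ under $\mathbb P$. Hence $\mathcal E\ge cT^{-\nu/\tilde D_m^k}$.

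For $j\le2$, we have $\tilde D_i^j=D_i^j$. For later $j$, test the value $\tilde D_i^j+n$ in (3). Induction and (7) bound the right side by $\tilde D_i^j+n$, so $D_i^j\le\tilde D_i^j+n$. Prop. 9.2 also gives $\tilde D_m^k\ge m/(2S_k^2)$.

The term $D_\infty$ comes from the construction of [7]. Let all nodes vanish except
$$\phi_m(s)=-\eta r^\nu\chi\big((s-(x^\circ,0))/r\big),\qquad r=T^{-1/D_\infty}.$$
The divergence from the zero instance is at most $C\eta^2Tr^{2\nu+n}=C\eta^2$. Under the zero instance, the output misses the bump with probability $1-o(1)$. For small $\eta$, the expected error is thus at least $cr^\nu$. This argument also applies under (H), and to fully sequential algorithms with $O(T)$ queries.

Finally, Prop. 9.1 gives $D_{k+1}\le\max\{D_\infty,D_k/\nu\}$. For $\nu\ge2$, this is at most $\max\{D_\infty,D_k-n\}$. ∎

**Corollary 9.5.** In the fully nested model, let $k^*$ be the least number of batches that attains the optimal rate $T^{-\nu/(2\nu+n)+o(1)}$. For $\nu>1$, under either (H) or (M),
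$$\log_\nu\frac{(\sqrt\nu-1)^2\,m}{2(2\nu+n)}\ \le\ k^*\ \le\ 1+\Big\lceil\log_\nu\Big(1+\frac{m-1}{2\nu+n}\Big)\Big\rceil.$$
Under (H) with $\nu=1$, we have $k^*=m$.

*Proof.* Prop. 9.1 gives the upper bound. By (6), Prop. 9.2 and Thm. 9.4, the optimal rate requires $m/(2S_k^2)\le D_\infty$. Now use $S_k\le\nu^{k/2}/(\sqrt\nu-1)$. The case $\nu=1$ follows from (6) and Prop. 9.2. ∎

### 9.4 Evaluations of the whole objective

Let $m>n$. Append to the fully nested model the white box
$$f=\min\{0,\ \|x-y\|_\infty-z_m\},\qquad y=(z_{m-n},\dots,z_{m-1}).$$
The exponents in (2) do not change. Algorithm 1 therefore still attains the rate $T^{-\nu/D_\infty}$, up to logarithms, with $\log_\nu m+O(1)$ batches. The next theorem shows that evaluations of $f$ save at most a constant number of these batches.

**Theorem 9.6.** For this network under (M), let every batch also contain $T$ noisy evaluations of $f$. Every $k$-batch algorithm has worst-case expected error at least
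$$cT^{-(1+n\nu/D)/(n+2)},\qquad D=\frac{m-n}{2S_k^2}.$$
This is polynomially larger than $T^{-\nu/D_\infty}$ whenever $D>\nu D_\infty/(\nu-1)$.

*Proof.* Use the fixed centre and $p=m-n$. By Prop. 9.2, $\varepsilon_*\ge cT^{-\nu/D}$. Replace the last black box by $\phi_m=h\chi$ under both $\mathbb P$ and $\mathbb Q$, where
$$h=\eta\,(\varepsilon_*^n/T)^{1/(n+2)}.$$
By (8), $T\varepsilon_*^2\ge\eta_k^2$. A small constant $\eta$ therefore ensures that $h\le\varepsilon_*/2$ and that $\phi_m$ satisfies (M).

For every $x$, we have $z_m=h$ and $\|y(x)\|_\infty\le\varepsilon_*\le r_*/2$. By Lem. 9.3, $y(x)$ equals a fixed vector $y^*$ whenever $\|x\|_\infty\le r_*$, and $y^*$ is uniform on $[-\varepsilon_*,\varepsilon_*]^n$. Consequently, on all of $\mathcal X$,
$$f(x)=-(h-\|x-y^*\|_\infty)_+.$$

Under $\mathbb Q$, answer the evaluations of $f$ with pure noise. Then $y^*$ is independent of the data. Each such query, and the output, lies within $h$ of $y^*$ with probability at most $(h/\varepsilon_*)^n$. These queries add at most
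$$\frac{kTh^2}{2\sigma^2}\Big(\frac h{\varepsilon_*}\Big)^n=\frac{k\eta^{n+2}}{2\sigma^2}$$
to the divergence in Lem. 9.3. For small $\eta$, the total is at most $1/50$.

Under $\mathbb Q$, the error equals $h$ with probability at least $1/2$. By Pinsker's inequality, this has $\mathbb P$-probability at least $2/5$. The last assertion follows by comparing exponents. ∎

## 10 Conclusion

With separate evaluations, each batch removes a computable part of the intermediate dimension. For Hölder black boxes, recursion (2) gives the minimax exponent on every graph and for every fixed number of batches. Under the assumptions of [1], one batch pays for all $n+m-1$ arguments of the last black box. Reducing the dimension to $n$ takes $\log_\nu m+O(1)$ batches.

The exact Matérn exponent for three or more batches, before the optimal rate is reached, remains open. For $\nu\ge2$, Thm. 9.4 places it between the Hölder exponents for $k$ and $k+1$ batches.
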